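# MarkOGD: Stable Gradient Memories with Logarithmic Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal gradient descent (OGD) protects old tasks by freezing a subspace of the weights. SketchOGD limits this subspace to $k$ dimensions and scores it by how well it reconstructs past gradients. We ask which subspaces are safe to freeze, and how much accuracy safety costs. On realizable linear tasks, freezing the subspace with the best score can cause unbounded forgetting. Outside a degenerate case, training is stable exactly when the memory is *hereditary*: each new subspace lies in the span of the previous one and the new gradient. The best guarantee we know for a hereditary memory is $k+1$ times the optimal rank-$k$ reconstruction error. We propose MarkOGD, a randomized hereditary memory that uses $O(pk)$ space for $p$ parameters and lowers this factor to $O(\log k)$ on every gradient stream. The bound holds even for the total gradient energy that the memory discards. For that quantity it is optimal, and deterministic rules cannot beat $k+1$. In the spectral norm, heredity costs nothing.

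## I. Introduction

A continual learner must decide what to protect before it knows what it will learn next. In OGD [1], it protects a subspace: later updates are kept orthogonal to the model gradients of earlier examples. Each frozen direction takes up memory and is unavailable for new tasks, so their number must be limited.

SketchOGD, due to Min, Wright, Bernstein and Azizan [2], freezes the range of a random sketch with $k$ columns. Its quality is measured by the squared distance from past gradients to that range. For the basic sketch, the expected error is at most $1+\gamma/(k-\gamma-1)$ times that of the best $\gamma$-dimensional subspace. This is good when $k$ is much larger than $\gamma$, but the factor grows to order $k$ as $\gamma$ approaches $k$.

A natural remedy is to keep a larger sketch and freeze only its top $k$ directions. This can fail badly. Such a rule may freeze a direction in which the weights have already drifted, and a later task can then amplify the frozen error without limit. The basic sketch avoids this because its new range always lies in the span of the old range and the gradient just trained on. We call this property *heredity*, and ask: **how accurate can a hereditary memory of $k$ directions be?**

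Our contributions are as follows.

- **§III** We propose MarkOGD. Like incremental PCA, it deletes one combination of its $k+1$ vectors at each step. It selects that combination by a matrix analogue of the marking algorithm for paging.
- **§IV** With $R=(k+1)/(k-\gamma+1)$, we prove that MarkOGD is within a factor $O(1+\log R)$ of the best rank-$\gamma$ error. Earlier worst-case guarantees are of order $R$. We prove a matching lower bound for discarded energy, and give a second rule that is exactly optimal in the spectral norm.
- **§V** We show that heredity makes reconstruction error an upper bound on forgetting, and that giving it up generically permits unbounded error.

### A. Related Work

**Continual learning.** OGD has also been compressed by per-task PCA [3] and by incremental PCA [4]. We use the linearized training model of [2]. The view of realizable continual regression as a product of projections is taken from Evron et al. [5].

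**Matrix approximation.** Several standard methods are hereditary. The Gaussian range finder has the factor quoted above [6], which is sharp [7]. Frequent Directions with $k$ retained directions has factor $R$ [8], [9]. Incremental PCA has no bounded worst-case factor [9]. Storing a subset of the gradients cannot beat $R$, even offline [10]. Consistent low-rank approximation [11] also restricts a sequence of subspaces, but it limits their total movement and does not require heredity. Our deletion lemma is an inertia argument in the spirit of van der Veen's Schur method [12], which updates approximants for a fixed spectral tolerance. Our spectral theorem is a short variation on that idea. The main new result is the Frobenius bound.

**Paging.** Deterministic paging has a competitive ratio linear in the cache size [13]. Random eviction of unmarked pages makes it logarithmic [14], also against a smaller offline cache [15]. We borrow this plan and the form of the lower bounds. The paging proofs do not transfer, because a gradient can request any combination of directions at any strength.

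## II. Background

### A. Orthogonal Gradient Descent and Reconstruction Error

Gradients $g_1,g_2,\ldots\in\mathbb R^p$ arrive one at a time. As in the analysis of [2], the stream is arbitrary but does not depend on the random choices of the sketch. Write $G_t=[g_1\cdots g_t]$ and $A_t=G_tG_t^\top$. Fix integers $1\le\gamma\le k<p$ and put
$$R=\frac{k+1}{k-\gamma+1}.$$

A *memory* is a sequence of subspaces $\mathcal B_t$ of dimension at most $k$, chosen online, with $\mathcal B_0=\{0\}$. Let $P_V$ denote the orthogonal projector onto $V$, and let $P_V^\perp=I-P_V$. The reconstruction error of [2] is
$$\mathcal E_t=\|P_{\mathcal B_t}^\perp G_t\|_F^2 .$$
The best $\gamma$-dimensional subspace has error $\tau_\gamma(A_t)=\sum_{i>\gamma}\lambda_i(A_t)$. Eigenvalues are listed in decreasing order, with $\lambda_i=0$ for $i>p$.

For symmetric $X$, let $X_+$ be its positive part and $n_+(X)$ its number of positive eigenvalues. The count $n_+$ is monotone in the semidefinite order. Also, $n_+(X)\le k$ exactly when $x^\top Xx\le0$ on some subspace of codimension at most $k$.

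### B. Frequent Directions

Frequent Directions of size $\ell$ starts from $\tilde A_0=0$ and sets
$$\delta_t=\lambda_{\ell+1}(\tilde A_{t-1}+g_tg_t^\top),\qquad \tilde A_t=(\tilde A_{t-1}+g_tg_t^\top-\delta_tI)_+ .$$
The sketch has rank at most $\ell$. Each step subtracts either nothing or $\delta_t$ times a projector of rank $\ell+1$. With $\Delta_t=\sum_{s\le t}\delta_s$, the standard guarantees [9] are, for $0\le j\le\ell$,
$$0\preceq A_t-\tilde A_t\preceq\Delta_tI,\qquad \operatorname{Tr}(A_t-\tilde A_t)=(\ell+1)\Delta_t,\qquad \Delta_t\le\frac{\tau_j(A_t)}{\ell+1-j}.\tag{1}$$

As in [16], we add back a multiple of the identity. For $\ell=2k$, define $H_t=\tilde A_t+\Delta_tI$. The update rule and (1) give
$$H_{t-1}\preceq H_t,\qquad A_t\preceq H_t\preceq A_t+\Delta_tI,\qquad k\Delta_t\le\tau_\gamma(A_t).\tag{2}$$

## III. Hereditary Memories and MarkOGD

**Definition III.1.** A memory is *hereditary* if $\mathcal B_t\subseteq\mathcal B_{t-1}+\operatorname{span}(g_t)$ for all $t$. A *discarding rule* chooses matrices online with $S_0=0$ and
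$$0\preceq S_t\preceq S_{t-1}+g_tg_t^\top,\qquad \operatorname{rank}S_t\le k .$$
Its memory is $\mathcal B_t=\operatorname{range}S_t$, and its *discarded energy* is $\operatorname{Tr}(A_t-S_t)$.

SketchOGD-1 and SketchOGD-2 are hereditary, since their updates have the form $Y\gets Y+g\omega^\top$. Every discarding rule is hereditary. Conversely, every hereditary memory comes from a discarding rule: take $S_t$ to be a small multiple of $P_{\mathcal B_t}$. Since $A_t-S_t\succeq0$ and $S_t$ vanishes on $\mathcal B_t^\perp$,
$$\mathcal E_t\le\operatorname{Tr}(A_t-S_t),\qquad \|P^\perp_{\mathcal B_t}G_t\|_2^2\le\|A_t-S_t\|_2 .\tag{3}$$

Our basic operation deletes one direction within a prescribed matrix budget.

**Lemma III.2 (Deletion).** Let $M,N\succeq0$, with $\operatorname{rank}M\le k+1$ and $n_+(M-N)\le k$. Then there is a vector $d=\mathtt{Delete}(M,N)$ such that
$$dd^\top\preceq N,\qquad M-dd^\top\succeq0,\qquad\operatorname{rank}(M-dd^\top)\le k .$$

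MarkOGD uses budgets supported on a subspace $F$, which it changes only rarely. Let $\theta_t$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $\lambda_{k+1}(H_t)$. Set $\theta_t=0$ if this eigenvalue is zero. A *phase* is a maximal time interval on which $\theta_t=\theta>0$ is constant. Within a phase, define
$$w_t=\sum_{i\le k}\Big(1-\frac{\lambda_i(H_t)}{8\theta}\Big)_+,\qquad h_t=\#\{i>\gamma:\lambda_i(H_t)>\theta/2\},\qquad \rho_t=\frac{w_t}{h_t}.$$

Here $w_t$ is a soft count of the leading directions that are still light. These play the role of unmarked pages. The number $h_t$ counts the directions beyond the top $\gamma$ that compete with them. We have $w_t\le k$ and $h_t\ge k-\gamma+1$, so $\rho_t\le R$. Within a phase, $w_t$ and $\rho_t$ are nonincreasing and $h_t$ is nondecreasing.

Call a subspace $F$ *valid at time $t$* if $n_+(H_t-160\,\theta_tP_F)\le k$.

> **Algorithm 1: MarkOGD memory update.** Initially $S=0$. For each gradient $g_t$:
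>
> 1. Update $H_t$ and set $M\gets S+g_tg_t^\top$.
> 2. If $\theta_t=0$, set $S\gets M$ and skip the remaining steps.
> 3. If a phase begins at $t$, set $F\gets\mathtt{Draw}()$ and $\hat D\gets0$.
> 4. While $F$ is not valid at time $t$, set $F\gets\mathtt{Draw}()$ and $\hat D\gets0$.
> 5. Set $d\gets\mathtt{Delete}(M,\ 160\,\theta_tP_F-\hat D)$ and $S\gets M-dd^\top$.
> 6. Feed $d$ to $\hat D$, a Frequent Directions sketch of size $2k$.
>
> Weight updates are projected orthogonally to $\operatorname{range}S$.

> **Subroutine $\mathtt{Draw}$ at time $t$.** Let $U$ be the span of $k$ leading eigenvectors of $H_t$, and let $\theta=\theta_t$.
>
> - *Terminal draw*, if $\rho_t<320$: return the span of the eigenvectors of $H_t$ with eigenvalue at most $4\theta$.
> - *Random draw*, otherwise: let $W=P_U(I-H_t/(8\theta))_+$. Draw a fresh standard Gaussian $\Xi\in\mathbb R^{p\times4h_t}$ and return $U^\perp\oplus\operatorname{range}(W^{1/2}\Xi)$.

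In both cases,
$$U^\perp\subseteq F,\qquad \dim F\le p-k+640\,h_t.\tag{4}$$
For a terminal draw this holds because $\lambda_{k+1}(H_t)<2\theta$, and at most $2w_t$ of the top $k$ eigenvalues are at most $4\theta$.

Every $p\times p$ matrix above is a multiple of the identity plus a matrix of rank $O(k)$, and $4h_t\le k$ in a random draw. The algorithm therefore stores $O(pk)$ real numbers. It needs neither the stream length nor any information about the spectrum.

## IV. Bounds on Accuracy

All proofs are in the appendix. Our main result is the following.

**Theorem IV.1 (Expected error of MarkOGD).** Algorithm 1 is a discarding rule. There is an absolute constant $C$ such that, for every stream and every $n$,
$$\mathbb E\,\mathcal E_n\le\mathbb E\operatorname{Tr}(A_n-S_n)\le C\,(1+\ln R)\,\tau_\gamma(A_n).$$

**Remark IV.2.** For $\gamma=k$, the memory competes with the best subspace of its own dimension. The factor is then $O(\log k)$, compared with $k+1$ for Frequent Directions. The bounds of [2] require $\gamma\le k-2$.

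For discarded energy, both the logarithm and the randomization are necessary.

**Theorem IV.3 (Lower bounds).** Let $p\ge2k-\gamma+1$ and $\varepsilon>0$.

(a) Every randomized discarding rule has a stream with $\tau_\gamma(A_n)>0$ on which
$$\mathbb E\operatorname{Tr}(A_n-S_n)\ge\Big(\frac{1+\ln R}{4}-\varepsilon\Big)\tau_\gamma(A_n).$$
For $\gamma=k$, the factor can be replaced by $\sum_{j=1}^{k+1}1/j-\varepsilon$.

(b) For $\gamma=k$ and deterministic rules, it can be replaced by $k+1-\varepsilon$.

These bounds allow unlimited auxiliary storage. By (1), Frequent Directions of size $k$ matches (b).

In the spectral norm there is no loss at all.

**Theorem IV.4 (Spectral error).** For every $\ell\ge k$ there is a deterministic discarding rule, using $O(p\ell)$ space, such that at all times
$$\|P^\perp_{\mathcal B_t}G_t\|_2^2\le\lambda_{k+1}(A_t)+\min_{0\le j\le\ell}\frac{\tau_j(A_t)}{\ell+1-j}.$$
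For $\ell=p$ the second term vanishes, so every $\mathcal B_t$ is optimal among all subspaces of dimension at most $k$.

## V. Analysis of Stability and Catastrophic Forgetting

We use the linearized model of [2], with one example per task and regularization tending to zero. We assume that some $w^\star$ fits all tasks. Let $e_t$ be the weight vector after task $t$, minus $w^\star$. The convergence theorem of [2] becomes
$$e_t=e_{t-1}-\frac{g_t^\top e_{t-1}}{\|r_t\|^2}\,r_t,\qquad r_t=P^\perp_{\mathcal B_{t-1}}g_t,\tag{5}$$
with $e_t=e_{t-1}$ if $r_t=0$. The forgetting of [2], summed over past tasks, is
$$CF_t=\sum_{s\le t}\big(g_s^\top(e_t-e_s)\big)^2 .$$
Write $V_t=\mathcal B_{t-1}+\operatorname{span}(g_t)$.

**Theorem V.1 (Heredity and stability).**

(a) For a hereditary memory, $\|e_t\|$ is nonincreasing and
$$CF_t\le\|P^\perp_{\mathcal B_t}G_t\|_2^2\,\|e_0\|^2 .$$
If $e_0$ is independent of the memory and $\mathbb E\,e_0e_0^\top=I$, then $\mathbb E\,CF_t\le\mathbb E\,\mathcal E_t$.

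(b) Suppose heredity first fails at time $t$, and $V_{s-1}\cap V_s^\perp=\{0\}$ for $2\le s\le t$. Then, for every $e_0$ outside a hyperplane, $\|e_{t+1}\|$ is unbounded over unit gradients $g_{t+1}$. If $G_t$ has rank $p$, so is $CF_{t+1}$.

When at most one direction is dropped per step, the condition in (b) only excludes a gradient that is exactly orthogonal to the direction just dropped.

**Example V.2 (Exact PCA is unstable).** Let $k=1$ and freeze the top eigenvector of $A_t$, which minimizes $\mathcal E_t$. Take
$$g_1=(2,0,0),\qquad g_2=(0,1,0),\qquad g_3=(1,1,1).$$
Then $V_2$ is the first coordinate plane and $V_3^\perp=\operatorname{span}(0,1,-1)$, so the condition in (b) holds. The top eigenvalue $\mu$ of $A_3$ exceeds $4$, and its eigenvector is proportional to
$$\big((\mu-4)^{-1},\ (\mu-1)^{-1},\ \mu^{-1}\big).$$
This vector is not in $V_3$. Since $G_3$ is invertible, a fourth task can cause arbitrarily large forgetting. The same happens if one freezes the top direction of a Frequent Directions sketch of size at least three.

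Combining Theorem V.1(a) with Section IV gives guarantees on forgetting itself.

**Corollary V.3.** If $e_0$ is independent of the sketch and $\mathbb E\,e_0e_0^\top=I$, then MarkOGD satisfies
$$\mathbb E\,CF_n\le C(1+\ln R)\,\tau_\gamma(A_n).$$
The rule of Theorem IV.4 with $\ell=p$ satisfies $CF_n\le\lambda_{k+1}(A_n)\|e_0\|^2$ for every $e_0$.

## VI. Discussion

The results separate storage from the number of frozen directions. A larger sketch contains enough information to identify a good $k$-dimensional subspace, but Example V.2 shows that freezing this subspace is unsafe. MarkOGD uses the larger sketch only to decide what to release.

The improvement is asymptotic. We did not optimize $C$, the proof gives a value in the millions, and we report no experiments. All statements assume exact arithmetic. The forgetting bounds concern realizable tasks trained to interpolation in the linearized model.

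**Future work.** Theorem IV.3 concerns discarded energy, which can exceed reconstruction error. For reconstruction error with $\gamma=k$, Example V.2 shows that the exact optimum need not be hereditary. We do not know whether a constant factor is achievable, or whether a deterministic memory can achieve a logarithmic one.

## VII. Conclusion

Reconstruction error controls forgetting when the frozen subspace is hereditary, and can fail to do so otherwise. Heredity is free in the spectral norm and costs at most a logarithmic factor in the Frobenius norm. For discarded energy, the optimal factor is $\Theta\big(1+\log\frac{k+1}{k-\gamma+1}\big)$.

## Appendix: Proofs

### A. Proof of Lemma III.2

If $\operatorname{rank}M\le k$, take $d=0$. Otherwise write $M=ZZ^\top$, where $Z$ has $k+1$ independent columns. For any unit vector $u$, the choice $d=Zu$ gives
$$M-dd^\top=Z(I-uu^\top)Z^\top,$$
which is positive semidefinite of rank $k$. It remains to arrange $dd^\top\preceq N$.

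Suppose $N\succ0$. The requirement is then $u^\top Z^\top N^{-1}Zu\le1$. If no unit vector satisfies it, then $N^{-1/2}MN^{-1/2}$ has $k+1$ eigenvalues above one. By Sylvester's law of inertia, this contradicts $n_+(M-N)\le k$. For singular $N$, apply the argument to $N+\eta I$ and take a limit point of the unit vectors as $\eta\to0$. ∎

To compute $d$, minimize $u^\top Z^\top N^\dagger Zu$ over unit vectors with $Zu\in\operatorname{range}N$. This is an eigenproblem of size at most $k+1$.

### B. Proof of Theorem IV.1

An *episode* consists of the deletions between one draw and the next, and may be empty. We first bound the number of episodes in a phase, and then the energy discarded in each. The quantities $H_t,\theta_t,w_t,h_t,\rho_t$ are not random.

We use the following observation twice. If $X,Y$ are subspaces, $x\in X$ is nonzero and $y=P_Yx$, then
$$\|P_Xy\|\ge\frac{x^\top y}{\|x\|}=\frac{\|y\|^2}{\|x\|}.\tag{6}$$

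**Lemma A.1 (Survival).** Let $F$ be drawn at time $t$, and let $t'\ge t$ lie in the same phase. A terminal draw is valid at $t'$. A random draw is valid at $t'$ with probability at least $1/2$, provided $\rho_{t'}\ge\rho_t/2$.

*Proof.* Write $H=H_t$ and $H'=H_{t'}$. Then $\theta P_U\preceq H\preceq H'$.

*Terminal draw.* Let $x$ lie in the span of the last $p-k$ eigenvectors of $H'$. Then
$$4\theta\|P_F^\perp x\|^2\le x^\top Hx\le x^\top H'x\le2\theta\|x\|^2 .$$
Thus $\|P_Fx\|^2\ge\|x\|^2/2$, and so $x^\top H'x\le4\theta\|P_Fx\|^2$. This proves validity.

*Random draw.* Write $w=w_t$, $h=h_t$ and $\Gamma=\operatorname{range}(W^{1/2}\Xi)\subseteq U$. Note that $0\preceq W\preceq I$ and $\operatorname{Tr}W=w$. The hypothesis and monotonicity give $w_{t'}\ge w/2$ and $h_{t'}\le2h$.

*Step 1: much of $W$ lies on directions that are still light.* Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of the compression of $H'$ to $U$. Let $V\subseteq U$ be spanned by its eigenvectors with $\mu_i\le8\theta$. By interlacing, $\mu_i\le\lambda_i(H')$. Hence
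$$\operatorname{Tr}(P_VW)\ge\operatorname{Tr}\Big(P_V\big(I-\tfrac{H}{8\theta}\big)\Big)\ge\operatorname{Tr}\Big(P_V\big(I-\tfrac{H'}{8\theta}\big)\Big)=\sum_{i\le k}\Big(1-\frac{\mu_i}{8\theta}\Big)_+\ge w_{t'}\ge\frac w2 .$$

*Step 2: $\Gamma$ overlaps $V$ in at least $2h$ dimensions.* Put $T=W^{1/2}(P_V-\tfrac14I)W^{1/2}$. Then $\operatorname{Tr}T\ge w/4$ and $\|T\|_F^2\le\operatorname{Tr}W=w$. Let $s=4h$.

The matrix $\Xi^\top T\Xi$ has mean $(\operatorname{Tr}T)I_s$. Its diagonal entries have variance $2\|T\|_F^2$, and its other entries have variance $\|T\|_F^2$. Therefore
$$\mathbb E\,\|\Xi^\top T\Xi-(\operatorname{Tr}T)I_s\|_F^2\le s(s+1)w .$$
If at least $s/2$ eigenvalues of $\Xi^\top T\Xi$ are nonpositive, this squared norm is at least $sw^2/32$. By Markov's inequality, that event has probability at most
$$\frac{32(s+1)}{w}\le\frac{160h}{w}\le\frac12 .$$

Assume it does not occur. Then $\Xi^\top T\Xi$ is positive definite on a subspace of dimension $2h$, and $W^{1/2}\Xi$ is injective on that subspace. Its image $\Gamma_0\subseteq\Gamma$ has dimension $2h$, and $\|P_Vy\|\ge\|y\|/2$ for all $y\in\Gamma_0$. Thus $X_2=P_V\Gamma_0\subseteq V$ also has dimension $2h$. By (6),
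$$\|P_\Gamma x_2\|\ge\|x_2\|/2\qquad(x_2\in X_2).$$

*Step 3: a subspace certifying validity.* Let $X_1$ be spanned by the eigenvectors of $H'$ with eigenvalue at most $\theta/2$. Its dimension is $p-\gamma-h_{t'}\ge p-k-2h$. Since $\theta P_U\preceq H'$, every $x_1\in X_1$ satisfies $\|P_Ux_1\|^2\le\|x_1\|^2/2$.

Take $x=x_1+x_2$ with $x_i\in X_i$, and put $a=\|P_Fx\|$. Since $X_2\subseteq U$ and $F=U^\perp\oplus\Gamma$,
$$\|x_1\|\le\sqrt2\,\|P_U^\perp x_1\|=\sqrt2\,\|P_U^\perp x\|\le\sqrt2\,a,$$
$$\|x_2\|\le2\|P_\Gamma x_2\|\le2\big(\|P_\Gamma x\|+\|P_Ux_1\|\big)\le4a .$$
In particular, $x=0$ forces $x_1=x_2=0$, so $\dim(X_1+X_2)\ge p-k$. Moreover,
$$\sqrt{x^\top H'x}\le\sqrt{\theta/2}\,\|x_1\|+\sqrt{8\theta}\,\|x_2\|\le(1+8\sqrt2)\sqrt\theta\,a .$$
As $(1+8\sqrt2)^2<160$, the form $H'-160\,\theta P_F$ is nonpositive on $X_1+X_2$. ∎

**Lemma A.2 (Few episodes).** Algorithm 1 is well defined almost surely and is a discarding rule. The expected number of draws in a phase is at most $1+2\log_2R$.

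*Proof.* Lemma A.1 with $t'=t$ shows that the loop in step 4 ends almost surely. In step 2, $M\preceq A_t\preceq H_t$ has rank at most $k$.

For step 5, we maintain the invariant $\hat D\preceq160\,\theta P_F$, which holds after each reset. It makes the budget $N=160\,\theta P_F-\hat D$ positive semidefinite. The matrix $A_t-M$ is the sum of $dd^\top$ over all earlier deletions, so it dominates $\hat D$. Thus
$$M-N=M+\hat D-160\,\theta P_F\preceq H_t-160\,\theta P_F .$$
Since $F$ is valid, Lemma III.2 applies. The updated sketch is at most $\hat D+dd^\top\preceq160\,\theta P_F$, which preserves the invariant.

To count draws, split the times of a phase with $\rho_t\ge320$ according to $\lfloor\log_2\rho_t\rfloor$. This gives at most $\log_2R$ deterministic intervals. Consider one of them, with last time $t'$. Conditionally on the past, each draw made in the interval is valid at $t'$ with probability at least $1/2$. By monotonicity of $H_t$, such a draw is valid throughout the interval, so it is the last one made there. Each interval therefore has at most two draws in expectation. Finally, a phase has at most one terminal draw. ∎

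Now fix the final time $n$. Write $A=A_n$, $\Delta=\Delta_n$ and $\tau=\tau_\gamma(A)$. Let $Q$ project onto the last $p-\gamma$ eigenvectors of $A$, so that $\operatorname{Tr}(QA)=\tau$. Define
$$m(\theta)=\#\{i>\gamma:\lambda_i(A)+\Delta>\theta/2\}.$$
By (2), $h_t\le m(\theta)$ for every $t\le n$ in the phase with value $\theta$.

**Lemma A.3 (Cost of an episode).** Consider an episode in the phase with value $\theta$, and let $D=\sum dd^\top$ be the sum of its deletions up to time $n$. Then
$$\operatorname{Tr}D\le4\operatorname{Tr}(QD)+320\cdot641\cdot\theta\min\{k,m(\theta)\}.$$

*Proof.* Let the episode's subspace $F$ be drawn at time $t$, and write $m=m(\theta)$. Each deletion satisfies $dd^\top\preceq160\,\theta P_F$, so $D=P_FDP_F$. The invariant of Lemma A.2 and (1), applied to the stream of deletions with $j=0$, give
$$\|D\|_2\le160\,\theta+\frac{\operatorname{Tr}D}{2k+1}.\tag{7}$$

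Let $J=P_F(I-2Q)P_F$. We claim that
$$n_+(J)\le\nu:=\min\{k,641m\}.$$
First, $n_+(J)\le n_+(I-2Q)=\gamma\le k$.

Next, let $X\subseteq\operatorname{range}Q$ be spanned by the eigenvectors of $A$ with $i>\gamma$ and $\lambda_i(A)+\Delta\le\theta/2$. It has dimension $p-\gamma-m$. Because $\theta P_U\preceq H_t\preceq A+\Delta I$, every $x\in X$ satisfies
$$\|P_Fx\|^2\ge\|P_U^\perp x\|^2\ge\|x\|^2/2 .$$
So $P_FX$ has dimension $p-\gamma-m$. By (6), each $y\in P_FX$ satisfies $\|Qy\|^2\ge\|y\|^2/2$, that is, $y^\top Jy\le0$. By (4), the codimension of $P_FX$ in $F$ is at most
$$(p-k+640m)-(p-\gamma-m)\le641m .$$
This proves the claim.

Since $J\preceq I$ and $D\succeq0$, the claim and (7) yield
$$\operatorname{Tr}D-2\operatorname{Tr}(QD)=\operatorname{Tr}(JD)\le\nu\|D\|_2\le160\,\nu\theta+\tfrac12\operatorname{Tr}D .$$
Rearranging, and using $\nu\le641\min\{k,m\}$, proves the lemma. ∎

**Completing the proof.** The matrices $D$ of all episodes sum to $A-S_n\preceq A$. Hence the terms $\operatorname{Tr}(QD)$ sum to at most $\tau$ on every run.

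For the remaining terms, sum over all powers of two $\theta$ and use (2):
$$\sum_\theta\theta\min\{k,m(\theta)\}=\sum_{i=\gamma+1}^{\min\{\gamma+k,\,p\}}\ \sum_{\theta<2(\lambda_i(A)+\Delta)}\theta\ \le\ 4(\tau+k\Delta)\le8\tau .$$
The numbers $m(\theta)$ are not random, so Lemmas A.2 and A.3 give
$$\mathbb E\operatorname{Tr}(A-S_n)\le4\tau+320\cdot641\cdot8\,(1+2\log_2R)\,\tau .$$
Together with (3), this proves Theorem IV.1. ∎

### C. Proof of Theorem IV.3

Put $s=k-\gamma+1$. We may take $p=k+s$, since $S_t\preceq A_t$ confines the rule to the span of the stream. First present the $p$ standard basis vectors. Then present $\sqrt L\,u_1,\dots,\sqrt L\,u_\gamma$, where $L$ is large and the orthonormal vectors $u_i$ are chosen below. At the end, $\tau_\gamma=p-\gamma=2s-1$.

Let $D_i$ be the value of $A-S$ after $i$ of the large vectors, and let $z=\operatorname{Tr}D_\gamma$. The definition of a discarding rule gives $0\preceq D_0\preceq\dots\preceq D_\gamma$. Let $\Pi_i$ project onto $\{u_1,\dots,u_i\}^\perp$, and let $K_i$ have $s$ orthonormal columns in the kernel of the current $S$. Then
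$$z\ge\|D_i^{1/2}K_i\|_F^2=s+L\|(I-\Pi_i)K_i\|_F^2 .$$
It follows that $\|D_i^{1/2}(I-\Pi_i)K_i\|_F\le z/\sqrt L$. By the triangle inequality,
$$\operatorname{Tr}(\Pi_iD_i)\ge\|D_i^{1/2}\Pi_iK_i\|_F^2\ge s-2z\sqrt{s/L}.\tag{8}$$
Monotonicity of the $D_i$ also gives
$$z\ge\sum_{i=1}^\gamma u_i^\top D_{i-1}u_i+\operatorname{Tr}(\Pi_\gamma D_\gamma).\tag{9}$$

*(a)* Choose each $u_i$ uniformly among the standard basis vectors not yet chosen, independently of the rule. Given the past, $u_i^\top D_{i-1}u_i$ has mean $\operatorname{Tr}(\Pi_{i-1}D_{i-1})/(p-i+1)$. With $\kappa=1+\sum_{j=2s}^{k+s}1/j$, inequalities (8) and (9) imply
$$\mathbb Ez\ge\kappa\big(s-2\sqrt{s/L}\;\mathbb Ez\big),\qquad\text{so}\qquad \mathbb Ez\ge\frac{s\kappa}{1+2\kappa\sqrt{s/L}} .$$
Some fixed choice of the $u_i$ attains at least this average. As $L\to\infty$, the resulting lower bound on the ratio tends to
$$\frac{s\kappa}{2s-1}\ge\frac12\Big(1+\ln\frac{R+1}2\Big)\ge\frac{1+\ln R}{4},$$
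where we used $(R+1)/2\ge\sqrt R$. For $\gamma=k$ we have $s=1$, and the limit is $\sum_{j=1}^{k+1}1/j$.

*(b)* Here $s=1$. By simulating the rule, choose $u_i$ to maximize $u^\top D_{i-1}u$ over unit vectors in the range of $\Pi_{i-1}$. The vector $\Pi_{i-1}K_{i-1}$ lies in that range and has norm at most one. By (8), each of the $k+1$ terms in (9) is therefore at least $1-2z/\sqrt L$. Hence
$$z\ge\frac{k+1}{1+2(k+1)/\sqrt L},$$
while $\tau_k=1$. Let $L\to\infty$. ∎

### D. Proof of Theorem IV.4

Run Frequent Directions of size $\ell$, and set
$$\mu_t=\max_{s\le t}\lambda_{k+1}(\tilde A_s)\le\lambda_{k+1}(A_t).$$
We maintain $S_t\succeq\tilde A_t-\mu_tI$, which holds at time zero.

Given the invariant at time $t-1$, let $M=S_{t-1}+g_tg_t^\top$ and $N=M-\tilde A_t+\mu_tI$. Since $\tilde A_t\preceq\tilde A_{t-1}+g_tg_t^\top$ and $\mu_t\ge\mu_{t-1}$, we have $N\succeq0$. Also, $M-N=\tilde A_t-\mu_tI$ has at most $k$ positive eigenvalues. Lemma III.2 gives $S_t=M-dd^\top\succeq M-N$, which is the invariant at time $t$.

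By (1), $A_t-S_t\preceq(\mu_t+\Delta_t)I$. The theorem follows from (1) and (3). ∎

### E. Proof of Theorem V.1

*(a)* Suppose $e_{t-1}\perp\mathcal B_{t-1}$, as is true for $t=1$. Then $g_t^\top e_{t-1}=r_t^\top e_{t-1}$, so (5) reads $e_t=P_{V_t}^\perp e_{t-1}$. Heredity gives $e_t\perp\mathcal B_t$. By induction,
$$e_t=\Phi_te_0,\qquad\Phi_t=P^\perp_{V_t}\cdots P^\perp_{V_1},\qquad\Phi_t=P^\perp_{\mathcal B_t}\Phi_t .$$
In particular, $\|e_t\|$ is nonincreasing. Since $g_s^\top e_s=0$ for every $s$,
$$CF_t=\|G_t^\top P^\perp_{\mathcal B_t}\Phi_te_0\|^2 .$$
The first bound follows from $\|\Phi_t\|_2\le1$. Averaging over $e_0$ gives $\|G_t^\top P^\perp_{\mathcal B_t}\Phi_t\|_F^2\le\mathcal E_t$, which is the second.

*(b)* The formula $e_t=\Phi_te_0$ still holds, because it uses heredity only up to time $t-1$. We claim that $\operatorname{range}\Phi_s=V_s^\perp$ for $s\le t$. This is clear for $s=1$. If it holds for $s-1$, then any $x\in V_s^\perp$ orthogonal to $\operatorname{range}\Phi_s$ is orthogonal to $V_{s-1}^\perp$. Such an $x$ lies in $V_{s-1}\cap V_s^\perp=\{0\}$, which proves the claim.

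Choose a unit vector $b\in\mathcal B_t\setminus V_t$. By the claim, $\Phi_t^\top b\ne0$, so $\beta=b^\top e_t$ is nonzero for every $e_0$ outside a hyperplane. Choose a unit vector $c\perp\mathcal B_t$, and for $0<\eta<1$ let
$$g_{t+1}=\sqrt{1-\eta^2}\,b+\eta\,c .$$
Update (5) gives $b^\top e_{t+1}=\beta$ and $g_{t+1}^\top e_{t+1}=0$. Hence
$$|c^\top e_{t+1}|=\frac{|\beta|\sqrt{1-\eta^2}}{\eta},$$
which is unbounded as $\eta\to0$. Finally, $CF_{t+1}=\|G_t^\top e_{t+1}\|^2\ge\lambda_p(A_t)\|e_{t+1}\|^2$, and $\lambda_p(A_t)>0$ when $G_t$ has rank $p$. ∎
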